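# Online Auctions in IaaS Clouds without Small Bids: Welfare, Profit and the Limits of Public Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online VM auctions with server costs are well understood when each VM is a small fraction of a server. This work studies them without that assumption. Servers are heterogeneous, with arbitrary convex costs and arbitrary capacities, down to a single unit. Resources and money are counted in whole units. A bid reserves a future VM that is worth at most $V$, lasts at most $\mu$ slots, and acquires at most $k$ resource units in total as it scales up and down.

We design a universally truthful auction whose expected welfare and profit are both within a factor $O(kH(1+\log V/\log H))$ of the optimal offline welfare, where $H=\log(4k\mu)$. There is no additive loss, and the running time is polynomial for fixed $k$. For $\mu=V=\chi$ and $\log\log\chi\le k\le\log\chi$, we prove a matching lower bound for all randomized online algorithms, so the optimal ratio is $\Theta(k\log^2\chi/\log\log\chi)$. The logarithmic ratio known for small bids is out of reach already for $k=3$. For $k=1$, we attain it with an auction that is truthful in expectation.

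We also show that public price lists cannot replace our auction. On one server of unit capacity, with values 1 and 2, every universally truthful auction that ignores bidders' identities has ratio $\Omega((\log\mu/\log\log\mu)^k)$ for fixed $k$, and at least $\mu^{1/2-o(1)}$ for $k=\lceil\log\mu\rceil$. Our ratios in these two cases are $O(\log\mu)$ and $O(\log^2\mu)$.

**Keywords:** Cloud Computing; Online Auctions; Server Costs; Advance Reservations; Posted Prices; Lower Bounds

## 1. INTRODUCTION

An Infrastructure-as-a-Service (IaaS) cloud rents out virtual machines (VMs) that are assembled from the resources of its servers. Zhang *et al.* [1] formulate this market as an online auction. Users reserve future VMs whose demands vary over time, the provider answers each bid immediately, and each server incurs a convex operating cost. Their auctions post a rising price for every resource, server and time slot, and compete with the offline optimum in both social welfare and profit. Later work has found optimal price functions for several versions of the model [4][5][7][8].

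This theory assumes that VMs are small compared with the servers that host them. Zhang *et al.* describe the assumption as being without loss of generality, while noting that their own traces do not satisfy it. It certainly fails on a server with a handful of GPUs. This leaves two questions. What competitive ratio is possible when bids are not small? Are posted prices still the right way to obtain it?

This work addresses both questions in a setup with the following features. (I) *Arbitrary servers*: capacities may be as low as one unit, and costs are any convex functions with integer values. (II) *Time-varying reservations*: a VM may start in the future, pause and resize, provided that it acquires at most $k$ whole units of resource over its lifetime. (III) *Purely multiplicative guarantees*: we allow no additive loss and assume no lower bound on the workload.

Large bids are difficult because prices can no longer react gradually. One cheap VM that lasts a single slot may exclude a long and valuable one, and one long VM may exclude many short ones. Serving a single random class of bids [9] loses a logarithmic factor for every parameter that is classified, and a VM with $k$ bursts has $k$ lengths. Online randomized rounding [15] loses a power of the number of slots requested. Server costs add a further obstacle. Welfare is value minus cost, so overestimating the cost by even a constant factor can erase it.

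**Our Contributions.** Let $V$ bound the integer values, let $\mu$ bound the durations, and put $H=\log(4k\mu)$. Logarithms are to base 2 unless indicated.

First, we design an auction that is $O(kH(1+\log V/\log H))$-competitive in both welfare and profit (Theorems 1 and 2). It is truthful in value, demand and arrival time for every outcome of its coins. The ratio does not depend on the number of servers, the number of bids, the capacities or the cost functions. To our knowledge, it is the first ratio for this model that is polynomial in $k$, $\log\mu$ and $\log V$. For $k=1$, a variant that is truthful in expectation attains the optimal ratio $\Theta(\log(\mu V))$ (Theorem 3).

Second, we prove that the product of two logarithms is inherent (Theorem 4). Let $\mu=V=\chi$. For $\log\log\chi\le k\le\log\chi$, no online algorithm, truthful or not, improves on our ratio by more than a constant factor. For fixed $k\ge2$, the exponent of $\log\chi$ is at least $2-1/(k-1)$. The small-bid assumption therefore does lose generality, even when each VM has only three bursts.

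Third, we establish a limit on *anonymous* auctions, which include all public price lists (Theorems 5 and 6). With unit capacity, $V=2$ and fixed $k$, the best anonymous universally truthful auction has ratio $(\log\mu)^{k-o(1)}$, whereas ours has ratio $O(\log\mu)$. For $k=\lceil\log\mu\rceil$ the gap is polynomial in $\mu$. Our auction escapes this bound because a personal random draw lets it learn from a bid without serving it.

**Organization.** Sec. 2 reviews earlier work and Sec. 3 sets up the model. The main auction is in Sec. 4, and the variant for $k=1$ is in Sec. 5. Sec. 6 proves the lower bounds, and Sec. 7 lists what remains open.

## 2. RELATED WORK

Blum *et al.* [2] introduce online auctions with convex production costs, and Huang and Kim [3] characterize the optimal ratio for fractional demands. Their guarantees for integral demands lose an additive term per item, which here would mean one per server, resource and slot. Tan *et al.* [4] find optimal prices under convex costs and a capacity limit for infinitesimal requests. Sang *et al.* [5] study the whole family of optimal designs.

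For reusable resources, Awerbuch *et al.* [6] obtain a logarithmic ratio from exponential prices when every request is at most an inverse-logarithmic fraction of capacity. Sun *et al.* [7] prove order-optimal ratios under a similar restriction. Ekbatani *et al.* [8] determine the leading constant as capacities tend to infinity. None of these results covers a server with a few units of capacity.

Unit capacities have been studied without server costs. Random classification is due to Awerbuch *et al.* [9] and Lipton and Tomkins [10]. Bar-Yehuda *et al.* [13] schedule unions of intervals offline, using an endpoint-counting argument that we also use. Bachmann *et al.* [14] study their online selection, and the halving gadget in Sec. 6.1 is a variant of their nested construction. Chawla *et al.* [17] price intervals with small capacities and with costs, but assume known value distributions.

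The closest work to our main auction is that of Krysta and Vöcking [15]. They run a price-doubling auction that oversells, and honor each sale with a small probability. Their ratio has a factor $d^{1/C}$ for bundles of $d$ items and capacity $C$, and here $d$ can be $k\mu$. We adopt their template. We add surcharges at the starts of intervals, in the spirit of the roadblocks of [11] and the filters of [12], and random markups in the spirit of [16]. Sec. 5 combines online interval coloring [18] with the uniform scaling used by Lavi and Swamy [19]. The monotonicity argument in Sec. 6.2 is of the kind used by Hajiaghayi *et al.* [20].

## 3. PROBLEM MODEL

### 3.1 Cloud System and the Auction

We use the model of [1] with integral quantities. There are $S$ servers, $R$ resource types and $T$ time slots. Server $s$ has $C_{rs}$ units of resource $r$. Using $y$ of them for one slot costs

$$f_{rs}(y)=\sum_{j=1}^{y}h_{rs}(j),\qquad 0\le y\le C_{rs},\tag{1}$$

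where $0\le h_{rs}(1)\le\dots\le h_{rs}(C_{rs})$ are integers. Capacities may never be exceeded.

Bid $i$ arrives in slot $t_i$. It states a value $b_i\in\{1,\dots,V\}$ and a nonzero demand $d_{ir}(t)\in\mathbb Z_{\ge0}$. The demand vanishes outside a period of at most $\mu$ slots that starts no earlier than $t_i$, and satisfies

$$\sum_{r}\sum_{t}\max\{0,\;d_{ir}(t)-d_{ir}(t-1)\}\le k.\tag{2}$$

For example, $k=2$ allows a VM that holds two GPUs throughout, or one that uses a single GPU in two separate bursts.

The provider knows $k$, $\mu$ and $V$. On each arrival, it irrevocably rejects the bid or assigns it to one server, and fixes the payment. Bids arriving in the same slot are handled in a fixed order of the bidders. The integrality of money plays the role of the lower bound on values in [1]: a positive surplus is at least 1.

### 3.2 Mechanism Design Goals

(i) *Truthfulness*: Each bidder submits one bid. She may misreport her value and her demand within the bidding language, and she may delay her bid. She obtains her value if she is served with a demand that covers her true demand in every slot and resource, and obtains nothing otherwise. An auction is *universally truthful* if a prompt and honest bid maximizes her utility for all bids of the others and every outcome of the coins. It is *truthful in expectation* if this holds after averaging over the coins.

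(ii) *Individual rationality*: A rejected bid pays nothing, and an accepted bid pays between 0 and its stated value.

(iii) *Computational efficiency*: Each bid should be processed in time polynomial in the size of the system. Here the marginal costs and the demands are listed explicitly.

(iv) *Competitiveness*: Social welfare is the total value of the accepted bids minus the total server cost. Profit is the total payment minus the total server cost. Let $OPT$ be the optimal offline welfare. An auction is $\alpha$-competitive in welfare, or in profit, if that quantity has expectation at least $OPT/\alpha$ on every bid sequence fixed in advance.

By (ii), profit never exceeds welfare. It therefore suffices to prove upper bounds for profit and lower bounds for welfare.

### 3.3 Tracks and Placements

We replace the convex costs by linear costs on individual units. The $j$th unit of resource $r$ on server $s$ is a *track*. A track together with a time slot is a *cell*, and each cell of this track costs $h_{rs}(j)$.

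We cut each demand into horizontal slices. For a resource $r$ and a height $\ell\ge1$, every maximal interval of $\{t:d_r(t)\ge\ell\}$ is a *segment*. The number of segments is the left side of (2). Two segments of the same demand and resource are either nested or disjoint.

A *placement* of a demand chooses one server and puts each segment on a track of the right resource on that server. Segments that overlap in time must use different tracks. We identify a placement $P$ with its set of cells, so $|P|\le k\mu$. Its cost $h(P)$ is the total cost of those cells. The first cell of each segment is a *head* of $P$.

**PROPOSITION 1.**

*(a) Serving bids on pairwise disjoint placements respects all capacities, and the server cost is at most the total cost of the placements.*

*(b) If $d\le d'$ pointwise, then every placement of $d'$ contains a placement of $d$.*

*(c) There is a set $O$ of bids, with placements $P_i^*$, such that every cell lies in at most two of these placements, each surplus $b_i-h(P_i^*)$ is at least 1, and the surpluses sum to at least $OPT$.*

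The proof is in Appendix A. The point of (c) is that the factor 2 is lost in the overlap, while the cost does not increase at all.

**Table 1: Notation**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $k$ | bound on segments per bid | $h(P)$ | cost of placement $P$ |
| $\mu$ | bound on durations | $p(P)$ | congestion price of $P$ |
| $V$ | bound on values | $m$ | markup, a power of 4 |
| $H$ | $\log(4k\mu)$ | $\pi_m$ | payment at markup $m$ |
| $q$ | $1/(8kH)$ | $\Pi$ | total markup of all tickets |

## 4. ONLINE AUCTION FOR SOCIAL WELFARE AND PROFIT MAXIMIZATION

### 4.1 Auction Design

The auction issues *tickets*, which are tentative sales, and honors each ticket with probability $q=1/(8kH)$. Every cell $e$ carries a *congestion price* $p(e)$, initially 0, and we write $p(P)=\sum_{e\in P}p(e)$. These prices serve as dual variables. They decide which placements are offered, but they are not charged.

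**Payment Design.** A winner pays the cost of her placement plus a *markup*. The possible markups are the powers of 4 in $[1,V]$. We divide them into *windows* of $\lfloor\log_4H\rfloor+1$ consecutive markups, the last window possibly being shorter. Two markups in one window differ by a factor of at most $H$, and there are at most $1+\log V/\log H$ windows.

At the start, the auction chooses one window $W$ uniformly at random. Each bidder $i$ also has an independent personal draw $\eta_i$. It equals each $m\in W$ with probability $q$, and is blank otherwise. The draw belongs to the bidder, and does not change with her report or her arrival time.

**VM Allocation.** A placement is *free* if it shares no cell with the placement of an accepted bid. When a bid arrives, we compute, for every $m\in W$,

$$\pi_m=m+\min\{h(P):P\text{ is a free placement of the bid and }p(P)\le m\}.\tag{3}$$

Let $P_m$ attain the minimum, with ties broken by a fixed rule. If there is no such placement, then $\pi_m=\infty$. The bid receives the ticket $(P_m,m)$ for every $m$ with $\pi_m\le b_i$. It is accepted if it has a ticket whose markup equals $\eta_i$.

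**Price Update.** Every ticket $(P,m)$, honored or not, changes the price of each cell $e\in P$:

$$p(e)\leftarrow 2p(e)+\frac{m}{2k\mu}+\frac{m}{2k}\cdot\mathbf 1[e\text{ is a head of }P].\tag{4}$$

The doubling limits how many tickets can pass through one cell of a cheap placement. The surcharge on heads limits how many can start inside it.

**Auction Mechanism.** Alg. 1 puts these rules together.

**Algorithm 1: Ticket Auction TA**

```
Choose a window W uniformly at random; set p(e) = 0 for every cell e.
Upon the arrival of bid i:
    For every m in W, compute P_m and π_m by (3).
    Issue the ticket (P_m, m) for every m with π_m ≤ b_i.
    If a ticket with markup m = η_i was issued:
        accept the bid on P_m and charge π_m.
    Otherwise:
        reject the bid.
    Apply (4) for each issued ticket, in increasing order of m.
```

### 4.2 Analysis

**(i) Truthfulness, Individual Rationality, and Running Time**

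**THEOREM 1.** *TA is universally truthful and individually rational. It never exceeds a capacity, and its profit is never negative. For fixed $k$, it processes each bid in polynomial time.*

The proof is in Appendix B.

**(ii) Competitiveness in Profit and Social Welfare**

Fix the window $W$. Let $\Pi$ be the sum of the markups of all issued tickets. The first lemma bounds the prices by $\Pi$.

**LEMMA 1.** *Just before (4) is applied for a ticket $(P,m)$, we have $p(P)\le2m$. The update raises $\sum_ep(e)$ by at most $3m$. Hence $\sum_ep(e)\le3\Pi$ at all times.*

PROOF. We use induction over the tickets of one bid. When the bid arrived, $p(P)\le m$. Its earlier tickets have since added at most $3(m/4+m/16+\cdots)\le m$. So $p(P)\le2m$, and doubling adds at most $2m$. Each of the other two terms of (4) adds at most $m/2$ in total, because $P$ has at most $k\mu$ cells and $k$ heads. □

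The next lemma shows that a cheap placement meets few tickets, although it may have many cells.

**LEMMA 2.** *Suppose that $p(P)\le m$ at some moment, for a placement $P$ and some $m\in W$. Then at most $4kH$ of the tickets processed so far share a cell with $P$.*

PROOF. Let $m_0$ be the smallest markup in $W$, so $m\le Hm_0$. When two segments meet on a track, one contains the first cell of the other. So a ticket that meets $P$ either has a head in $P$ or contains a head of $P$.

Each ticket of the first kind added at least $m_0/(2k)$ to $p(P)$. There are therefore at most $2kH$ of them.

A cell that lies in $n\ge1$ tickets has price at least $2^{n-1}m_0/(2k\mu)$. For a head of $P$, this gives $2^n\le4k\mu H$, and so $n\le H+\log H\le2H$. Since $P$ has at most $k$ heads, there are at most $2kH$ tickets of the second kind. □

**LEMMA 3.** *Fix a bid $i$, a placement $P$ and a markup $m\in W$. With probability at most $1/2$, when bid $i$ arrives, $p(P)\le m$ and $P$ is not free.*

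PROOF. Call a ticket of an earlier bid $i'$ *dangerous* if it meets $P$, and $p(P)\le m$ still holds after all the updates for $i'$. Prices never fall, so the event in the lemma implies that some dangerous ticket was honored.

The tickets of $i'$ and the resulting prices are determined by the draws of the bids before $i'$. They are thus independent of $\eta_{i'}$. So the expected number of honored dangerous tickets is $q$ times the expected number of dangerous tickets. Applying Lemma 2 just after the last bid that has a dangerous ticket shows that there are at most $4kH$ of them. The probability is at most $q\cdot4kH=1/2$. □

**THEOREM 2.** *TA is $448\,kH\,(1+\log V/\log H)$-competitive in both profit and social welfare.*

PROOF. Take $O$ and $P_i^*$ from Proposition 1(c). Let $m_i$ be the largest markup that is at most $b_i-h(P_i^*)$. Then

$$OPT\le4\sum_{i\in O}m_i.\tag{5}$$

Condition on the window $W$, and consider $i\in O$ with $m_i\in W$. Suppose that on its arrival $P_i^*$ is free and $p(P_i^*)\le m_i$. Then $\pi_{m_i}\le m_i+h(P_i^*)\le b_i$, so the bid receives a ticket with markup $m_i$. By Lemma 3, with probability at least $1/2$, one of the following therefore holds.

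*Case 1:* Bid $i$ receives a ticket with markup $m_i$. The markups $m_i$ of all such bids sum to at most $\Pi$.

*Case 2:* The final prices satisfy $p(P_i^*)>m_i$. Every cell lies in at most two of the placements $P_i^*$. By Lemma 1, the markups $m_i$ of all such bids sum to at most $6\Pi$.

Taking expectations gives

$$\sum_{i\in O:\ m_i\in W}m_i\le14\,\mathbb E[\Pi\mid W].\tag{6}$$

By Proposition 1(a), the profit is at least the total markup of the honored tickets. The tickets of a bid are independent of its own draw. So the expected profit given $W$ is at least $q\,\mathbb E[\Pi\mid W]$. Averaging over the windows and using (5) and (6), we obtain

$$\mathbb E[\text{profit}]\ge\frac{q\cdot OPT}{56\,(1+\log V/\log H)}.$$

Substituting $q=1/(8kH)$ completes the proof. □

## 5. AN OPTIMAL AUCTION FOR SINGLE-SEGMENT VMS

When $k=1$, each bid asks for one unit during one interval, and the windows can be avoided. We use the following theorem of Kierstead and Trotter [18]. There is a deterministic polynomial-time algorithm that colors intervals as they arrive, in any order, so that intersecting intervals receive different colors. It uses at most $3\omega-2$ colors if no point lies in more than $\omega$ intervals.

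### 5.1 Auction Design

The *coloring auction* CA issues tickets and updates prices as TA does, with two changes. It uses all markups at once, and it drops the word "free" from (3). The tickets are then a deterministic function of the bids, and Lemma 1 still holds.

Just before its $n$th ticket, for $n\ge2$, a cell has price at least $2^{n-2}/(2\mu)$. By Lemma 1, that price is at most $2V$. So no cell lies in more than $\omega=\lfloor\log(16\mu V)\rfloor$ tickets. On each track, we color the tickets online with $Q=3\omega$ colors.

Each track independently chooses one of the $Q$ colors uniformly at random, once and for all. A ticket is *drawn* if it has the color chosen by its track. Suppose that a bid has $n_\tau$ tickets on track $\tau$. These cover the same interval, so they have different colors. A given ticket on track $\tau$ is therefore the only drawn ticket of the bid with probability $\gamma_\tau/Q$, where

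$$\gamma_\tau=\prod_{\tau'\ne\tau}\Big(1-\frac{n_{\tau'}}{Q}\Big)\ge\frac12 .$$

The inequality holds because a bid has at most $\omega$ tickets.

If exactly one ticket $(P_m,m)$ of the bid is drawn, and it lies on track $\tau$, then with probability $1/(2\gamma_\tau)$ CA accepts the bid on $P_m$ and charges $\pi_m$. In all other cases it rejects the bid.

### 5.2 Analysis

We use a standard doubling argument here and again in Sec. 6.

**LEMMA 4.** *Consider a possibly random instance with zero costs and $F$ phases, and let $A>0$. Suppose that the first $c$ phases always have optimum at least $2^cA$. Suppose also that an algorithm earns $g_c2^cA$ from phase $c$ in expectation. Then its competitive ratio is at least $F/(2\sum_cg_c)$.*

PROOF. The input may end after any phase $c$. So a ratio of $\alpha$ implies $\sum_{c'\le c}g_{c'}2^{c'-c}\ge1/\alpha$. Summing over $c$ gives $2\sum_cg_c\ge F/\alpha$. □

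**THEOREM 3.** *For $k=1$, CA is truthful in expectation and individually rational, and runs in polynomial time. It is $168\log(16\mu V)$-competitive in both profit and social welfare. Every online algorithm has ratio at least $(\lfloor\log\mu\rfloor+\lfloor\log V\rfloor+1)/2$ on one server of unit capacity and zero cost.*

PROOF. The accepted tickets on a track have the same color, so they are disjoint. Every ticket is honored with probability exactly $1/(2Q)$, and at most one ticket per bid is honored.

A bidder with value $v$ who reports value $b$ and a demand covering her own thus has expected utility

$$\frac1{2Q}\sum_{m:\ \pi_m\le b}(v-\pi_m).$$

Reporting $b=v$ maximizes this. By Proposition 1(b), enlarging the demand cannot lower any $\pi_m$. Neither can delaying the bid, since prices never fall. A demand that does not cover her own gives her nonpositive utility. Individual rationality and the running time are immediate.

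Placements need not be free in CA, so every $i\in O$ falls into Case 1 or Case 2 of Theorem 2. By (5), $OPT\le28\Pi$. The expected profit is at least $\Pi/(2Q)=\Pi/(6\omega)$, which gives the ratio.

The lower bound is standard [9]. Take $2^{\lfloor\log\mu\rfloor}$ slots, and let the bids of each phase tile them. Start with one bid of value 1. Halve the lengths from phase to phase until they reach one slot, and from then on double the values. The total value of a phase doubles each time. In Lemma 4, $g_c$ is then the expected fraction of the slots sold in phase $c$, so $\sum_cg_c\le1$. □

## 6. LOWER BOUNDS

Both lower bounds in this section use one server with one resource, of capacity $C$ and zero cost. Every demand is 0 or 1 in each slot, so we describe it as a union of intervals. All bids arrive before any VM starts.

### 6.1 All Online Algorithms

**THEOREM 4.** *Let $\mu=V=\chi$ and $2\le k\le\log\chi$. Every randomized online algorithm has competitive ratio*

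$$\Omega\!\left(\frac{(\log\chi)^{2-1/(k-1)}}{C\log\log\chi}\right)$$

*in social welfare. If moreover $C=1$ and $k\ge\log\log\chi$, the ratio is $\Omega(k\log^2\chi/\log\log\chi)$. The implied constants are absolute.*

The second bound matches Theorem 2. The first shows that, for $k\ge\log\log\chi$, a ratio of $O(\log\chi)$ requires capacity $\Omega(\log\chi/\log\log\chi)$. This is close to the logarithmic capacity assumed in [6].

The instance combines two difficulties. Within a phase, *gadgets* force the algorithm to lose most of the value. Across phases, *shared regions* make early sales obstruct later and more valuable ones. An algorithm could try to confine each phase to a small part of the shared regions. To prevent this, every bid needs an independently chosen block in each of several regions.

**Construction.** Let $a,\beta\ge1$ be integers with $a+\beta\le k$, where either $a=1$ or $C=1$. Set

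$$n=\Big\lfloor\frac{\log\chi}{4}\Big\rfloor,\qquad F=\Big\lfloor\frac{\log\chi}{10\log\log\chi}\Big\rfloor,\qquad \nu=an,\qquad K=\beta F\nu .$$

There are $\beta$ disjoint shared regions, each an interval of $\nu K^F$ slots. For $c=1,\dots,F+1$, we cut each region into $N_c=\nu K^{F+1-c}$ equal *level-$c$ blocks*. Each level-$(c+1)$ block is the *parent* of $K$ level-$c$ blocks.

The instance has $F$ phases. Phase $c$ has $N_c$ *rounds*, and all its bids have value $w_c=(2K)^{c-1}$. For each shared region, we draw an independent uniformly random bijection from these rounds to the level-$c$ blocks of the region. Each round thus owns $\beta$ blocks.

The rounds of a phase are grouped into gadgets of $\nu$ consecutive rounds. A gadget has $a$ private *zones*, each an interval of $\nu2^n$ slots that nothing else uses. It spends $n$ rounds on each zone in turn, keeping a current interval that is initially the whole zone.

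The $\rho$th round of a gadget presents two demands, with $C$ bids for each. Each demand consists of:

- one of the two halves of the current interval;
- the $\beta$ blocks that the round owns;
- the $\rho$th slot of the final current interval of each earlier zone of the gadget.

After the round, a fair coin chooses one half as the new current interval. After $n$ rounds the current interval has $\nu$ slots, so the third item is well defined.

Each demand has at most $a+\beta\le k$ segments. For large $\chi$ we have $2K\le\log^4\chi$, so all values are at most $(2K)^F\le\chi^{0.4}$. The regions and zones together have at most $2k2^n\nu K^F\le\chi$ slots, and we lay them out consecutively. So all bids are admissible.

From phase $c$, the offline solution can accept all bids whose half was *not* chosen by the coin. The demands of these bids in different rounds are disjoint. Hence the optimum after phase $c$ is at least

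$$CN_cw_c=CN_12^{c-1}.\tag{7}$$

Let $Y_c$ be the number of bids that the algorithm accepts in phase $c$. Let $Z_c$ be the number of gadgets of phase $c$ in which it accepts at least one bid.

**LEMMA 5.** $\mathbb E[Y_c]\le2C\,\mathbb E[Z_c]$.

PROOF. Call an accepted bid *fatal* if the coin then chooses its half. The coin is tossed after the decision, so the expected number of fatal bids is $\mathbb E[Y_c]/2$.

All fatal bids of a zone contain its final current interval, so a zone has at most $C$ of them. If $C=1$, a fatal bid also conflicts with every later bid of its gadget. Since $a=1$ or $C=1$, every gadget has at most $C$ fatal bids. The phase therefore has at most $CZ_c$. □

The *peak* of a block is the largest load in any of its slots. Call a level-$c$ block *spent* if its peak before phase $c$ is strictly less than its parent's peak after phase $c$. An accepted bid of phase $c$ covers its $\beta$ blocks entirely, so all of them are spent.

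Let $\delta_{jc}$ be the fraction of spent level-$c$ blocks in region $j$. Let $\delta_c$ be the average of $\delta_{jc}$ over the $\beta$ regions.

**LEMMA 6.** *In every run, $\sum_c\delta_c\le C$.*

PROOF. Let $\phi_{jc}$ be the average peak of the level-$c$ blocks of region $j$ after the first $c-1$ phases. A parent's peak after phase $c$ is at least the earlier peak of each of its children, and peaks are integers. So $\delta_{jc}\le\phi_{j,c+1}-\phi_{jc}$. The sum over $c$ telescopes to at most $C$. □

**LEMMA 7.** $\mathbb E[Z_c]/N_c\le2\nu^{-(1-1/\beta)}\,\mathbb E[\delta_c]+\beta C/K$.

PROOF. Condition on everything before phase $c$, and write $N=N_c$. The set of spent blocks is then determined by the vector $\lambda\in\{0,\dots,C\}^{\beta N/K}$ of the parents' peaks after the phase.

For a fixed vector $\lambda$, let $\Delta_\lambda$ be the product, over the regions, of the fractions of blocks that it declares spent. Let $X_\lambda$ be the number of rounds all of whose blocks it declares spent. The bijections are uniform and independent. So a given set $U$ of rounds is counted entirely with probability at most $\Delta_\lambda^{|U|}$. Summing over all $U$ gives

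$$\mathbb E\,[2^{X_\lambda}]\le(1+\Delta_\lambda)^N\le2^{2\Delta_\lambda N}.$$

Let $\Xi=\max_\lambda(X_\lambda-2\Delta_\lambda N)$. The vector $\lambda=0$ shows that $\Xi\ge0$. Moreover,

$$\mathbb E[2^{\Xi}]\le(C+1)^{\beta N/K}\le2^{C\beta N/K}.$$

By Jensen's inequality, $\mathbb E[\Xi]\le C\beta N/K$.

Now let $\lambda$ be the vector that actually occurs. Each gadget counted by $Z_c$ contains a round counted by $X_\lambda$, and there are $N/\nu$ gadgets. By the AM–GM inequality, $\Delta_\lambda\le\delta_c^\beta$. Hence

$$Z_c\le N\min\{1/\nu,\ 2\delta_c^\beta\}+\Xi\le2N\nu^{-(1-1/\beta)}\delta_c+\Xi .$$

For the last step, use the second term of the minimum if $\delta_c\le\nu^{-1/\beta}$, and the first term otherwise. Taking expectations proves the lemma. □

PROOF OF THEOREM 4. Let $g_c=\mathbb E[Y_c]/(CN_c)$. By Lemmas 5–7 and the choice of $K$,

$$\sum_cg_c\le4C\nu^{-(1-1/\beta)}+\frac{2C}{\nu}\le6C\nu^{-(1-1/\beta)}.$$

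By (7) and Lemma 4, the competitive ratio is at least

$$\frac{F\,\nu^{1-1/\beta}}{12C}.$$

Taking $a=1$ and $\beta=k-1$ gives the first bound. For the second, take $a=\lceil k/2\rceil$ and $\beta=\lfloor k/2\rfloor$. For large $\chi$ we have $\nu\le\log^2\chi$ and $\beta\ge\frac13\log\log\chi$, so $\nu^{1/\beta}\le64$. The ratio is then $\Omega(F\nu)=\Omega(k\log^2\chi/\log\log\chi)$. □

### 6.2 Auctions with Public Prices

Call an auction *anonymous* if, for every outcome of its coins, its response to a bid depends only on the sequence of reports so far and their arrival times, and not on who sent them. Any auction that lets every comer buy from a public price list is anonymous. The list may be random, may price bundles nonlinearly, and may react to rejected bids. The welfare auctions of [1][2][3][4] are anonymous. TA is not, because of the personal draws.

**THEOREM 5.** *Let $V=2$, and let $D,M\ge2$ be integers with $kM^{D^C}\le\mu$. Every anonymous, universally truthful and individually rational auction has competitive ratio at least*

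$$\frac12\min\Big\{\frac{M}{2kC},\ \Big(\frac DC\Big)^{k}\Big\}$$

*in social welfare. In particular, its ratio is*

*(a) $\Omega((\log\mu/\log\log\mu)^{k/C})$ for fixed $k$ and $C$;*

*(b) $\Omega(\sqrt\mu/\log^{3/2}\mu)$ for $C=1$ and $k=\lceil\log\mu\rceil$.*

PROOF. Fix the coins of the auction. It suffices to bound its average welfare on a random instance.

*The instance.* Take $k$ consecutive regions of $M^{D^C}$ slots. View each region as a complete $M$-ary tree of depth $D^C$, whose nodes are intervals. Independently in each region, choose a uniformly random root-to-leaf path $u_0\supset u_1\supset\cdots$ and independent uniform digits $z_1,\dots,z_C\in\{0,\dots,D-1\}$. Put

$$x_c=\sum_{c'\le c}z_{c'}D^{C-c'} .$$

The regions take turns presenting $C$ *decoys* each. The $c$th decoy of a region has value 2 and asks for $u_{x_c}$.

Then $M$ *targets* of value 1 arrive. In each region, the $M$ children of $u_{x_C}$ are dealt to the targets by an independent uniform bijection. Each target asks for the $k$ intervals dealt to it. The bids arrive one per slot. The targets are disjoint, so $OPT\ge M$.

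*A consequence of truthfulness.* Let $\sigma$ be the sequence of bids that precede some decoy. Let $\mathcal A(\sigma)$ consist of the nodes of that decoy's region that lie inside an accepted target, in at least one possible instance beginning with $\sigma$. This set is closed under taking descendants.

We claim that the decoy is accepted if it asks for a node $u\in\mathcal A(\sigma)$. Take an instance and a target that witness $u\in\mathcal A(\sigma)$, and keep only the bids before that target. Add a bidder with value 2 and demand $u$. She arrives in the slot just after $\sigma$, and comes first in the tie-breaking order.

This bidder could wait until the target's slot and submit the target's bid. By anonymity she would be served, and by individual rationality she would pay at most 1. Her utility would be positive. So her honest bid must be accepted as well. By anonymity again, the decoy is accepted, which proves the claim.

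*Acceptance of a target.* Fix one target. Its interval in each region is a uniformly random child of $u_{x_C}$. We may therefore generate the instance so that this interval is $u_{x_C+1}$.

For the $c$th decoy of a region, with preceding bids $\sigma$, let $\tau_c$ be the least depth with $u_{\tau_c}\in\mathcal A(\sigma)$. Set $\tau_c=\infty$ if there is none.

Suppose that the target is accepted. Then $\tau_c\le x_C+1\le x_c+D^{C-c}$ for every $c$. All $C$ decoys of the region contain $u_{x_C+1}$, so at least one of them was rejected. By the claim, that decoy satisfies

$$x_c<\tau_c\le x_c+D^{C-c}.\tag{8}$$

Condition on the earlier regions, on the path in this region, and on $z_1,\dots,z_{c-1}$. This determines $\tau_c$, and at most one value of $z_c$ then satisfies (8). So, given the earlier regions, (8) holds for some $c$ with probability at most $C/D$. Whether it does is determined by this region and the earlier ones. It must happen in all $k$ regions, so the target is accepted with probability at most $(C/D)^k$.

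The expected welfare is thus at most $2kC+M(C/D)^k$, which gives the general bound. For (a), take $M=\lceil\log^k\mu\rceil$ and $D=\lfloor(\log(\mu/k)/\log M)^{1/C}\rfloor$. For (b), take $D=2$ and $M=\lfloor\sqrt{\mu/k}\rfloor$. □

For $V=2$, Theorem 2 gives $O(\log\mu)$ in case (a) and $O(\log^2\mu)$ in case (b). The next result shows that the exponent $k$ in (a) is exact for unit capacity.

**THEOREM 6.** *For fixed $k$, the model of Sec. 3 admits an anonymous, universally truthful and individually rational auction that is $O(\log^k(2\mu)\log(2V))$-competitive in both profit and social welfare.*

The proof is in Appendix C.

## 7. CONCLUDING REMARKS

This work removes the small-bid assumption from online VM auctions with convex server costs, for integral resources and money. For $\mu=V=\chi$ and $\log\log\chi\le k\le\log\chi$, the optimal ratio is $\Theta(k\log^2\chi/\log\log\chi)$. In that range, neither truthfulness nor the profit objective costs more than a constant factor. Combining universal truthfulness with anonymity, in contrast, can cost a factor polynomial in the duration bound.

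Three questions remain open.

- For fixed $k\ge2$, we locate the exponent of $\log\chi$ only between $2-1/(k-1)$ and 2.
- The running time of TA can be exponential in $k$.
- The parameter $k$ counts resource units, so our upper bounds do not cover large real-valued demands with a bounded number of steps.

## 8. REFERENCES

[1] X. Zhang, Z. Huang, C. Wu, Z. Li, and F. C. M. Lau, "Online Auctions in IaaS Clouds: Welfare and Profit Maximization with Server Costs," in *Proc. of ACM SIGMETRICS*, 2015.

[2] A. Blum, A. Gupta, Y. Mansour, and A. Sharma, "Welfare and Profit Maximization with Production Costs," in *Proc. of IEEE FOCS*, 2011.

[3] Z. Huang and A. Kim, "Welfare Maximization with Production Costs: A Primal Dual Approach," in *Proc. of ACM-SIAM SODA*, 2015.

[4] X. Tan, B. Sun, A. Leon-Garcia, Y. Wu, and D. H. K. Tsang, "Mechanism Design for Online Resource Allocation: A Unified Approach," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 4, no. 2, 2020.

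[5] H. Sang, B. Sun, and X. Tan, "Beyond a Single Optimal Design: A Dynamical Systems Characterization of Online Allocation with Convex Costs," arXiv:2609.22651, 2026.

[6] B. Awerbuch, Y. Azar, and S. Plotkin, "Throughput-Competitive On-Line Routing," in *Proc. of IEEE FOCS*, 1993.

[7] B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, and D. H. K. Tsang, "The Online Knapsack Problem with Departures," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 3, 2022.

[8] F. Ekbatani, Y. Feng, I. Kash, and R. Niazadeh, "Online Job Assignment," arXiv:2506.06893, 2025.

[9] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive Non-Preemptive Call Control," in *Proc. of ACM-SIAM SODA*, 1994.

[10] R. J. Lipton and A. Tomkins, "Online Interval Scheduling," in *Proc. of ACM-SIAM SODA*, 1994.

[11] B. Awerbuch, R. Gawlick, T. Leighton, and Y. Rabani, "On-line Admission Control and Circuit Routing for High Performance Computing and Communication," in *Proc. of IEEE FOCS*, 1994.

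[12] S. Leonardi, A. Marchetti-Spaccamela, A. Presciutti, and A. Rosén, "On-line Randomized Call Control Revisited," *SIAM Journal on Computing*, vol. 31, no. 1, 2001.

[13] R. Bar-Yehuda, M. M. Halldórsson, J. Naor, H. Shachnai, and I. Shapira, "Scheduling Split Intervals," *SIAM Journal on Computing*, vol. 36, no. 1, 2006.

[14] U. T. Bachmann, M. M. Halldórsson, and H. Shachnai, "Online Selection of Intervals and t-Intervals," *Information and Computation*, vol. 233, 2013.

[15] P. Krysta and B. Vöcking, "Online Mechanism Design (Randomized Rounding on the Fly)," in *Proc. of ICALP*, 2012.

[16] B. Awerbuch, Y. Azar, and A. Meyerson, "Reducing Truth-telling Online Mechanisms to Online Optimization," in *Proc. of ACM STOC*, 2003.

[17] S. Chawla, J. B. Miller, and Y. Teng, "Pricing for Online Resource Allocation: Intervals and Paths," in *Proc. of ACM-SIAM SODA*, 2019.

[18] H. A. Kierstead and W. T. Trotter, "An Extremal Problem in Recursive Combinatorics," *Congressus Numerantium*, vol. 33, 1981.

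[19] R. Lavi and C. Swamy, "Truthful and Near-Optimal Mechanism Design via Linear Programming," *Journal of the ACM*, vol. 58, no. 6, 2011.

[20] M. T. Hajiaghayi, R. Kleinberg, M. Mahdian, and D. C. Parkes, "Online Auctions with Re-usable Goods," in *Proc. of ACM EC*, 2005.

## APPENDIX

### A. PROOF OF PROPOSITION 1

PROOF. (a) Suppose that $y$ units of resource $r$ are in use on server $s$ in some slot. They occupy $y$ different tracks, so $y\le C_{rs}$. These tracks cost at least as much as the $y$ cheapest ones, whose total cost is $f_{rs}(y)$.

(b) Each segment of $d$ lies within a segment of $d'$ of the same resource and height. Put it on that segment's track. Two overlapping segments of $d$ for one resource have different heights. They therefore lie in different overlapping segments of $d'$, and receive different tracks.

(c) Fix an optimal solution, a server $s$ and a resource $r$. Consider the multiset of type-$r$ segments of the bids assigned to $s$. Choose an inclusion-minimal subfamily with the same union, put it on track 1, and remove it. Repeat with the remaining segments for tracks $2,3,\dots$.

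Among three intervals with a common point, one is covered by the other two. By minimality, each cell is therefore used at most twice. Minimality also implies that no segment on a track contains another. Overlapping segments of one bid are nested, so they receive different tracks.

Consider a slot that lies in $y$ segments. Each step removes at least one of them until none remain. So the $j$th smallest of their track numbers is at most $j$. It follows that no track beyond $C_{rs}$ is used, and that these segments cost at most $f_{rs}(y)$ in this slot.

Doing this for all $s$ and $r$ gives placements whose total cost is at most the server cost of the optimal solution. The surpluses thus sum to at least $OPT$. Discard the bids with nonpositive surplus. The remaining surpluses are positive integers. □

### B. PROOF OF THEOREM 1

PROOF. Fix the window, all personal draws and the other bids. If $\eta_i$ is blank, bidder $i$ has utility 0 whatever she does. Otherwise, she faces the take-it-or-leave-it price $\pi_{\eta_i}$.

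*(Value)* This price does not depend on her reported value. For any demand that covers her own and any arrival time, the true value is therefore a best report.

*(Demand)* A demand that does not cover her own gives her nonpositive utility. Now consider a demand that does. By Proposition 1(b), each of its placements that qualifies in (3) contains a placement of her true demand. The smaller placement is also free, and has no greater congestion price or cost. So the true demand minimizes $\pi_{\eta_i}$.

*(Arrival time)* If she delays, the intervening bids can only raise congestion prices and occupy cells. The set in (3) can only shrink, so $\pi_{\eta_i}$ cannot fall.

*(Individual rationality and feasibility)* A winner pays $\pi_{\eta_i}\le b_i$, and a loser pays nothing. The accepted placements are disjoint. By Proposition 1(a), capacities are respected and the payments cover the server cost.

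*(Running time)* A bid has at most $S\,(\max_{r,s}C_{rs})^k$ placements, and we can evaluate (3) by enumerating them. Every congestion price is a multiple of $1/(2k\mu)$, and is at most $5V$ by Lemma 1. So all numbers have polynomial length. □

### C. PROOF OF THEOREM 6

PROOF. Let $L=\lfloor\log_4V\rfloor+1$ and $n=\lceil\log\mu\rceil+1$. A *block of scale $x$* is an aligned run of $2^x$ cells on one track, with the horizon padded if necessary. Any two blocks are nested or disjoint.

*The auction.* Choose one of the $L$ markups $m$ uniformly at random. Choose $k$ scales independently and uniformly from $\{0,\dots,n-1\}$. Mark each block of a chosen scale independently with probability $1/2$. The maximal marked blocks are called *lots*.

A placement is *available* if it is covered by at most $2k$ unsold lots. A bid is offered its cheapest available placement $P$ at the price $h(P)+m$. If it buys, all lots that meet $P$ become sold.

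This auction is anonymous. A placement inside an available placement is available, and availability only decreases over time. Truthfulness, individual rationality and feasibility follow as in Appendix B.

*The ratio.* Take $O$, $P_i^*$ and $m_i$ as in Theorem 2. A segment of $P_i^*$ with length in $(2^{x-1},2^x]$ meets at most two blocks of scale $x$. Collect these blocks over all segments of $P_i^*$, and let $\mathcal D_i$ be the maximal ones among them. They are disjoint, they cover $P_i^*$, and there are at most $2k$ of them.

Call $i$ *good* if $m=m_i$ and every block of $\mathcal D_i$ is a lot. The needed scales are all chosen with probability at least $n^{-k}$. It then suffices that the blocks of $\mathcal D_i$ are marked and their strict ancestors at the chosen scales are not. These are consistent conditions on at most $2k^2$ marks. So $i$ is good with probability at least $2^{-2k^2}n^{-k}/L$.

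A segment longer than $2^{x-1}$ that meets a block of scale $x$ contains the block's first cell, its last cell, or a fixed middle cell. Each cell lies in at most two of the placements $P_i^*$. So a block belongs to $\mathcal D_i$ for at most six bids $i$.

A good bid buys unless one of its lots is already sold, and each sale uses at most $2k$ lots. Hence the number of good bids is at most $1+12k$ times the number of sales. The profit is at least $m$ times the number of sales. By (5), the ratio is at most $4(1+12k)\,2^{2k^2}n^kL$. □
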